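# Forcing Functions and Exponential Convergence in Stable Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bertsekas's theory of deterministic control with nonnegative cost, $\hat J_p$ is the optimal cost over the trajectories along which a forcing function $p$ is summable. We ask for which $p$ this equals the optimal cost over exponentially convergent trajectories. We assume that the system map is open and is $C^2$ near the origin, that controls near the origin are bounded by a multiple of the adjacent states, and that the cost per stage is continuous and is Lipschitz near the origin. The two optimal costs are compared through their lower semicontinuous envelopes. For $p(x)=\omega(\|x\|)$, with $\omega(r)$ and $\omega(r)/r$ monotone, we give a necessary and sufficient condition for agreement in all problems whose uncontrollable unit-circle modes have Jordan blocks of size at most $m$. Every power $\|x\|^\rho$ works for $m=0$, exactly those with $\rho\le1$ work for $m=1$, and none works for $m\ge2$. In the last case the threshold is described by a compositional square root of the exponential function. One logarithmic forcing function works for all $m$.

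## 1. Introduction

The subject of this paper is the system
$$x_{k+1}=f(x_k,u_k),\qquad k=0,1,\ldots,\tag{1.1}$$
with state in $\mathbb R^n$, unconstrained control in a Euclidean space $U$, and a real-valued cost per stage $g\ge0$. The destination is the origin, with $f(0,0)=0$ and $g(0,0)=0$. A *trajectory* is a sequence $\{(x_k,u_k)\}$ satisfying Eq. (1.1), and its cost is $\sum_kg(x_k,u_k)$. From a given state, optimizing over policies is the same as optimizing over trajectories, so we work with the latter. None of the optimal costs below changes if the origin is made absorbing.

An optimal trajectory need not approach the origin. To address this, Bertsekas [Ber18a], [Ber18b, Section 4.5] introduced a *forcing function* $p$, which is zero at the origin and positive elsewhere. A trajectory is *$p$-stable* if its cost is finite and $\sum_kp(x_k)<\infty$. The infimum of the costs of the $p$-stable trajectories from $x$ is denoted by $\hat J_p(x)$. He proved that $\hat J_p$ solves Bellman's equation, attracts value iteration from a region determined by $p$, and is the limit as $\delta\downarrow0$ of the optimal costs for the perturbed cost per stage $g+\delta p$. He also observed that $p$ regulates the speed of convergence, and that $\hat J_p$ may depend on this speed.

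The speed most often required in control is exponential. Call a trajectory *exponentially convergent* if $\|x_k\|\le c\theta^k$ for some $c$ and $\theta<1$, which may depend on the trajectory. Let $J^e(x)$ be the infimum of the costs of such trajectories from $x$. Our question is: *for which forcing functions does the perturbation method compute $J^e$?*

We consider radial forcing functions, $p(x)=\omega(\|x\|)$. If $\omega(r)\to0$ as $r\downarrow0$, summability of $p(x_k)$ by itself implies no rate at all, since it allows sparse spikes that decay arbitrarily slowly. A positive answer must therefore come from the dynamics.

Let $A$ and $B$ be the Jacobians of $f$ at $(0,0)$ with respect to $x$ and $u$, and let $\mathcal R$ be the reachable subspace of $(A,B)$. The *index* of the problem is the size of the largest Jordan block, with eigenvalue of modulus 1, of the map induced by $A$ on $\mathbb R^n/\mathcal R$. The index is 0 if there is no such eigenvalue. The following example shows the effect of a block of size 2.

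**Example 1.1 (A Double Integrator with Controlled Stiffness).** Let
$$\zeta_{k+2}-2\zeta_{k+1}+\zeta_k=u_k\zeta_{k+1},\qquad g(x,u)=u^2,$$
with state $x_k=(u_{k-1},\zeta_k,\zeta_{k+1})$. Start at rest, $\zeta_0=\zeta_1=a\ne0$. Apply $u_0=-1/(2l)$, then zero controls, and then $u_l=1/l$. This brings the system to rest at $a/2$.

Repeat the maneuver with $l_j=T2^{\lceil\sqrt j\,\rceil}$, $j=1,2,\ldots$, where $T$ is a large integer. The total cost is $O(T^{-2})$. For every $\rho>0$, both $\sum_jl_j^{-\rho}$ and $\sum_jl_j2^{-\rho j}$ converge, so $\sum_k\|x_k\|^\rho<\infty$. Thus $\hat J_p(x_0)=0$ for every power $p(x)=\|x\|^\rho$. Yet we will see that $J^e=\infty$ throughout a neighborhood of $x_0$.

We call $p$ *exact* for a problem if $\hat J_p$ and $J^e$ have the same lower semicontinuous envelope. Under the regularity assumptions of Section 2, our main result (Prop. 3.3) determines when $p$ is exact for all problems of index at most $m$. The condition $\sum_k\omega(e^{-k})<\infty$ is always needed, and for $m=0$ it is sufficient. For $m=1$ the additional condition is $\sum_k\omega(1/k)=\infty$. For $m\ge2$ it is
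$$\sum_{k=1}^\infty\ \inf_{L\ge1,\ 0<\epsilon\le1}\left\{L\,\omega(e^{-k})+\frac{\omega(\epsilon)}{\log(1+\epsilon L^{m-1})}\right\}=\infty.\tag{1.2}$$

The two terms in Eq. (1.2) are the charges for waiting and for the impulses in maneuvers like those of Example 1.1. Balancing them composes $\omega$ with itself. As a result, if $G(s)=1/\omega(e^{-s})$ grows regularly, the transition occurs at
$$G\big(G(s)\big)\approx e^{s/(m-1)}.$$

The closest earlier results that derive exponential decay from summability are the theorems of Datko [Dat70], Zabczyk [Zab74], and Rolewicz [Rol86] for linear systems, and of Ichikawa [Ich84] for a class of nonlinear semigroups. They concern uncontrolled systems and assume summability from all initial states. We start from one controlled trajectory, which need not converge exponentially, and modify it at nearly the same cost.

Among recent works on stability and cost, Lai and Motta [LaM18] study stabilization with a bound on the cost. Fiedler and Trimpe [FiT22] construct costs per stage from assumed decay estimates, and Sakamoto [Sak20] studies existence of optimal controls under exponential stabilizability. Coron, Grüne, and Worthmann [CGW20] adapt the cost per stage to homogeneous systems whose linearization is not stabilizable. To our knowledge, $\hat J_p$ and $J^e$ have not been compared beyond the linear-quadratic case.

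Our analysis uses the Lyapunov–Perron fixed point method and invariant cones, as in shadowing theory [Pal00]. It also uses estimates of Levinson type [Lev48], [BeL87], with a time scale that is adapted to the trajectory. Widely separated impulses are familiar from the theory of sparse potentials [Pea78].

In Section 2 we state our assumptions and give a condition under which a trajectory can be accelerated. In Section 3 we prove the main result. In Section 4 we specialize it to powers of the norm, and to logarithmic and half-exponential forcing functions.

## 2. Exact Forcing Functions

The following two assumptions are in force throughout, and a "problem" is a pair $(f,g)$ that satisfies the first.

**Assumption 2.1:**

(a) The map $f:\mathbb R^n\times U\to\mathbb R^n$ is continuous and open, and it is $C^2$ near $(0,0)$.

(b) The function $g$ is continuous, and it is Lipschitz near $(0,0)$.

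(c) For some $c$, we have $\|u\|\le c\big(\|x\|+\|f(x,u)\|\big)$ whenever $x$ and $f(x,u)$ are sufficiently close to the origin.

**Assumption 2.2:** The function $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and vanishes exactly at 0. The ratio $\omega(r)/r$ is monotone on $(0,\infty)$.

The map $f$ is open if it is $C^1$ with Jacobian of rank $n$ everywhere, or if each $f(\cdot,u)$ is a homeomorphism. Part (c) holds for input-affine systems in which $B$ has full column rank. It also holds whenever the last control is stored in the state.

We denote the lower semicontinuous envelope of a function $J$ by
$$(\operatorname{cl}J)(x)=\sup_{\eta>0}\ \inf_{\|y-x\|<\eta}J(y).$$

**Definition 2.1:** The forcing function $p$ is *exact* for a problem if $\operatorname{cl}\hat J_p=\operatorname{cl}J^e$.

Three observations explain this definition.

(a) *The forcing function must not be too large.* Suppose that
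$$\sum_{k=1}^\infty\omega(e^{-k})<\infty.\tag{2.1}$$
By monotonicity, $\sum_k\omega(c\theta^k)<\infty$ for all $c>0$ and $\theta\in(0,1)$, so $\hat J_p\le J^e$. If Eq. (2.1) fails, consider
$$y_{k+1}=u_k,\qquad z_{k+1}=z_k/e,\qquad g=u^2.$$
This problem has index 0 and $J^e\equiv0$, while $\hat J_p=\infty$ for $z\ne0$. Hence $p$ is not exact.

(b) *The stabilizable case is easy.* Every $p$-stable trajectory converges to the origin. If $(A,B)$ is stabilizable, we may switch to a stabilizing linear feedback at a late stage, at arbitrarily small cost. Under Eq. (2.1), this gives $\hat J_p=J^e$.

(c) *In general the envelope is needed.* Consider the problem of index 0
$$y_{k+1}=u_k,\qquad z_{k+1}=2z_k+(u_k-y_k+y_k^2)^2,\qquad g=u^2.$$
From $(y,0)$ with $0<y<1$, the only trajectory that converges to the origin has $y_{k+1}=y_k-y_k^2$, so $y_k\sim1/k$. At such states, $\hat J_p<\infty=J^e$ for $p(x)=\|x\|^2$.

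We next show how to accelerate a trajectory. We cut it off at a time $N$ when it is unusually close to the origin, and propagate the resulting error backward in time. The numbers $L_k$ in the following proposition are the time scales on which the growth of this error is measured.

**Proposition 2.1 (Acceleration of a Trajectory):** Let the index be at most $m$. Let $\{(x_k,u_k)\}$ be a trajectory of finite cost with $x_k\to0$, and put $r_k=\max\{\|x_k\|,\|x_{k+1}\|\}$. If $m\ge1$, assume that for every $C\ge1$ there is a nondecreasing sequence $L_k\ge1$ such that
$$\liminf_{N\to\infty}\ L_N^{2m-2}\,r_N\sum_{k=0}^N\exp\Big(C\sum_{j=k}^{N-1}\phi_j\Big)=0,\qquad \phi_j=\frac1{L_j}+\log\big(1+L_j^{m-1}r_j\big).\tag{2.2}$$
For $m=1$ we allow $L_k\equiv\infty$, with $1/L_k=0$ and $L_k^0=1$.

Then for every $\eta>0$ there is an exponentially convergent trajectory that starts within $\eta$ of $x_0$ and costs at most $\eta$ more. It can be taken to start at $x_0$ if, for some $k\ge1$, the map from the first $k$ controls to the state reached from $x_0$ is open.

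**Proof:** Choose a matrix $K$ such that $M=A+BK$ is nilpotent on $\mathcal R$. Write $\mathbb R^n=E^s\oplus E^c$, where $E^s$ and $E^c$ are the spectral subspaces of $M$ for the eigenvalues of modulus $<1$ and $\ge1$, respectively. Since $\mathcal R\subset E^s$, the Jordan blocks of $M$ on the unit circle have size at most $m$.

Choose $0<\alpha<\theta<1$, $\beta>\theta$, and a norm $|d|=\max\{|d^s|,|d^c|\}$ such that
$$|Md^s|\le\alpha|d^s|,\qquad |Md^c|\ge\beta|d^c|.$$
Fix $\gamma>0$ with $2\gamma\le\min\{\theta-\alpha,\beta-\theta\}$. If $m=0$, we also arrange that $\beta-\gamma>1$. The constants $c_1,c_2,\ldots$ below depend only on the problem and these choices.

*The error equation.* Given $N$, let $(\bar x_k,\bar u_k)$ equal $(x_k,u_k)$ for $k<N$ and $(0,0)$ for $k\ge N$. The pairs $(\bar x_k+d_k,\bar u_k+Kd_k)$ satisfy Eq. (1.1) if and only if
$$d_{k+1}=Md_k+R_k(d_k)+b_k,\tag{2.3}$$
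where $b_{N-1}=x_N$, all other $b_k$ are zero, and
$$R_k(d)=f(\bar x_k+d,\bar u_k+Kd)-f(\bar x_k,\bar u_k)-Md.$$

We have $R_k(0)=0$. By Assumption 2.1(a),(c), there are $c_1$, $\epsilon^*>0$, and $k_0$, independent of $N$, with the following property. For $k\ge k_0$ and $\epsilon\le\epsilon^*$, the map $R_k$ has Lipschitz constant at most
$$c_1(r_k+\epsilon)\le\gamma/2$$
on the ball $|d|\le\epsilon$. We may take $k_0$ as large as we wish, and we let $N>k_0$.

Let $\epsilon_k\in[0,\epsilon^*]$ be radii to be specified later. Let $R_k^*$ be $R_k$ composed with the radial retraction onto the ball $|d|\le\epsilon_k$. This retraction is 2-Lipschitz, so $R_k^*$ has global Lipschitz constant at most $2c_1(r_k+\epsilon_k)\le\gamma$.

*Solution of the truncated equation.* Consider sequences $d=\{d_k\}_{k\ge k_0}$ with finite norm $\|d\|_\theta=\sup_k\theta^{N-k}|d_k|$. With $w_j=R_j^*(d_j)+b_j$, define
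$$(\mathcal Td)_k^s=\sum_{j=k_0}^{k-1}M^{k-1-j}w_j^s,\qquad(\mathcal Td)_k^c=-\sum_{j=k}^\infty M^{k-1-j}w_j^c.$$
Summing geometric series gives $\|\mathcal Td\|_\theta\le\|w\|_\theta/(2\gamma)$, and similarly for differences. Thus $\mathcal T$ is a contraction of modulus $1/2$. Its fixed point solves Eq. (2.3) with $R_k^*$ in place of $R_k$, and it satisfies
$$d_{k_0}^s=0,\qquad|d_k|\le c_2\,r_N\,\theta^{k-N},\qquad k\ge k_0.\tag{2.4}$$

For $k<N$ we need a better bound. If $k\le N-2$ and $|d_k^s|\le|d_k^c|$, then
$$|d_{k+1}^s|\le(\alpha+\gamma)|d_k|\le(\beta-\gamma)|d_k|\le|d_{k+1}^c|.$$
By induction from $k_0$, we obtain
$$|d_k|=|d_k^c|\quad(k\le N-1),\qquad|d_k|\le\frac{|d_{k+1}|}{\beta-\gamma}\quad(k\le N-2).\tag{2.5}$$

*Removal of the truncation.* We claim that the radii can be chosen so that, along a sequence of values $N\to\infty$,
$$|d_k|\le\epsilon_k\ \text{ for all }k\ge k_0,\qquad\sum_{k\ge k_0}|d_k|\to0.\tag{2.6}$$
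For $m=0$, take $\epsilon_k=\epsilon^*$. Equations (2.4) and (2.5) give $\sum_k|d_k|=O(r_N)$, which proves the claim.

For $m\ge1$, define norms on $E^c$ by
$$|d|_L=\sup_{i\ge0}e^{-i/L}|M^{-i}d|.$$
These are nondecreasing in $L$. Since $M^{-i}$ has norm $O\big((1+i)^{m-1}\big)$ on $E^c$,
$$|d|\le|d|_L\le c_3L^{m-1}|d|,\qquad|M^{-1}d|_L\le e^{1/L}|d|_L.$$
Let $C=\max\{1,2c_1c_3/\theta\}$, and take the corresponding sequence $\{L_k\}$ from the hypothesis. For $k\le N-2$ we have $d_k^c=M^{-1}\big(d_{k+1}^c-R_k^*(d_k)^c\big)$. Using Eq. (2.5), the inequality $\beta-\gamma>\theta$, and $1+Ct\le(1+t)^C$, we obtain
$$\begin{aligned}|d_k^c|_{L_k}&\le e^{1/L_k}\big(1+CL_k^{m-1}(r_k+\epsilon_k)\big)\,|d_{k+1}^c|_{L_{k+1}}\\&\le\exp\big(C\phi_k+CL_N^{m-1}\epsilon_k\big)\,|d_{k+1}^c|_{L_{k+1}}.\end{aligned}$$
We iterate this inequality and bound $d_{N-1}$ by Eq. (2.4). For $k_0\le k<N$, the result is
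$$|d_k|\le c_4L_N^{m-1}r_N\exp\Big(C\sum_{j=k}^{N-1}\phi_j\Big)\exp\Big(CL_N^{m-1}\sum_{j=k_0}^{N-1}\epsilon_j\Big).\tag{2.7}$$

Now set $\epsilon_k=\epsilon^*$ for $k\ge N$, and
$$\epsilon_k=2c_4L_N^{m-1}r_N\exp\Big(C\sum_{j=k}^{N-1}\phi_j\Big),\qquad k_0\le k<N.$$
By Eq. (2.2), $L_N^{m-1}\sum_{k<N}\epsilon_k\to0$ along a subsequence. For large $N$ in this subsequence, all radii are at most $\epsilon^*$ and the last factor in Eq. (2.7) is at most 2. Equations (2.4) and (2.7) then give Eq. (2.6).

*Conclusion.* By Eq. (2.6), the truncation is inactive. The pairs $(\bar x_k+d_k,\bar u_k+Kd_k)$, $k\ge k_0$, therefore form a trajectory, which is exponentially convergent by Eq. (2.4). Its starting point tends to $x_{k_0}$ along the subsequence. By Assumption 2.1(b), its cost is at most
$$\sum_{k\ge k_0}g(x_k,u_k)+O\Big(\sum_k|d_k|\Big).$$

Finally, take arbitrarily small open neighborhoods of the pairs $(x_k,u_k)$, $k<k_0$. Since $f$ is open, induction shows that the states reachable at time $k_0$ through these neighborhoods form an open set containing $x_{k_0}$. We can thus join the new tail to an initial segment close to the original one, and continuity of $g$ controls the cost of that segment. If the $k$-step map from $x_0$ is open, we take $k_0\ge k$, keep $x_0$ fixed, and start the induction at time $k$. **Q.E.D.**

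## 3. Characterization of the Exact Forcing Functions

Fix $m\ge2$. For $L\ge1$ and $s\ge0$, define
$$\psi(L)=\inf_{0<\epsilon\le1}\frac{\omega(\epsilon)}{\log(1+\epsilon L^{m-1})},\qquad h_m(s)=\inf_{L\ge1}\big\{L\,\omega(e^{-s})+\psi(L)\big\}.$$
Condition (1.2) reads $\sum_kh_m(k)=\infty$. Both functions are nonincreasing. The function $\psi$ is also continuous, because $\psi(L')\ge(L/L')^{m-1}\psi(L)$ for $L'\ge L$. Taking $\epsilon=L^{1-m}$ gives
$$\psi(L)\le2\,\omega(L^{1-m}).\tag{3.1}$$

If $\omega(r)\le cr^\rho$ on $[0,1]$ for some $\rho>0$, the choice $L=e^{\rho k/2}$ shows that $\sum_kh_m(k)<\infty$. In particular, this series converges whenever $\omega(r)/r$ is nondecreasing.

If $\omega(r)/r$ is nonincreasing, then $\omega$ is subadditive, $\omega(cr)\le c\,\omega(r)$ for $c\ge1$, and $\omega(r)\ge\omega(1)r$ on $[0,1]$. Moreover, $\log(1+t)\le t$ yields
$$\frac{\omega(\epsilon)}{\log(1+\epsilon L^{m-1})}\ge\omega(L^{1-m}),\qquad0<\epsilon\le L^{1-m}.\tag{3.2}$$

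We will also use an elementary comparison. If $h\ge0$ is nonincreasing and $0<s_0<s_1<\cdots\to\infty$, with $s_{i+1}\le bs_i$ for all $i$, then
$$\int_{s_0}^\infty h(s)\,ds\le\sum_{i=0}^\infty(s_{i+1}-s_i)h(s_i)\le\int_{s_0}^\infty h(s/b)\,ds.\tag{3.3}$$

The next proposition connects summability with the hypothesis of Prop. 2.1.

**Proposition 3.1:** Let Eq. (2.1) hold, and let $r_k\ge0$ satisfy $\sum_k\omega(r_k)<\infty$. In each of the following cases, for every $C\ge1$ there is a nondecreasing sequence $\{L_k\}$ satisfying Eq. (2.2):

(a) $m=1$ and $\sum_k\omega(1/k)=\infty$.

(b) $m\ge2$ and $\sum_kh_m(k)=\infty$.

**Proof:** (a) Take $L_k\equiv\infty$, and let $Z_N$ be the sum over $k$ in Eq. (2.2). Then
$$Z_N\ge N+1,\qquad Z_{N+1}=(1+r_N)^CZ_N+1.$$
Suppose that Eq. (2.2) fails, so that $r_NZ_N\ge\eta>0$ for all large $N$. For such $N$ we have $Z_{N+1}\le Z_N\exp\big((C+1/\eta)r_N\big)$. Hence there are $c,c'>0$ with
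$$\sum_{k=1}^Nr_k\ge c\sum_{k=1}^N\frac1k-c',\qquad N\ge1.\tag{3.4}$$

Put $\chi(r)=\omega(r)/r$. If $\chi$ is nonincreasing, then $\sum_kr_k<\infty$, which contradicts Eq. (3.4).

If $\chi$ is nondecreasing, we separate the cases $r_k\ge k^{-2}$ and $r_k<k^{-2}$ to get
$$r_k\chi(k^{-2})\le\omega(r_k)+\chi(1)k^{-2}.$$
Thus $\sum_kr_k\chi(k^{-2})<\infty$. Summation by parts and Eq. (3.4) give $\sum_k\chi(k^{-2})/k<\infty$. By Cauchy condensation, $\sum_i\chi(4^{-i})<\infty$, and hence $\sum_i\chi(2^{-i})<\infty$. A second condensation gives $\sum_k\omega(1/k)=\sum_k\chi(1/k)/k<\infty$, a contradiction.

(b) By the remarks above, $\omega(r)/r$ is nonincreasing. Let $q=C+2m+1$. For $s\ge1$, let $L(s)$ be the largest $L\in[1,e^s]$ such that
$$L\,\omega(e^{-qs})\le\psi(L).$$
It exists because $\psi$ is continuous and $\psi(1)\ge\omega(1)$, and it is nondecreasing in $s$. Define recursively
$$s_0=1,\qquad L_k=L(s_k),\qquad s_{k+1}=s_k+\phi_k.$$
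Since $\phi_k\ge e^{-s_k}$, we have $s_k\to\infty$. Once $r_k\le1$, we also have $s_{k+1}\le(m+2)s_k$.

The inequality $N/L_N\le s_N-1$ gives $N+1\le L_Ns_N\le e^{2s_N}$. The expression in Eq. (2.2) is therefore at most $r_Ne^{(q-1)s_N}$. If Eq. (2.2) fails, there is $k_1$ such that
$$e^{-qs_k}\le r_k\le1,\qquad k\ge k_1.$$

Put $a_k=L_k\,\omega(e^{-qs_k})$, so that $a_k\le\psi(L_k)$. For $k\ge k_1$, the definition of $\psi$ gives
$$a_k\phi_k\le\omega(e^{-qs_k})+\psi(L_k)\log\big(1+L_k^{m-1}r_k\big)\le2\,\omega(r_k).$$
By maximality of $L_k$, either $\psi(L_k)=a_k$ or $L_k=e^{s_k}$. In the second case, Eq. (3.1) gives $\psi(L_k)\le2\omega(e^{-s_k})$. In both cases,
$$h_m(qs_k)\le a_k+\psi(L_k)\le2a_k+2\,\omega(e^{-s_k}).$$

We multiply by $\phi_k=s_{k+1}-s_k$, sum over $k\ge k_1$, and use both sides of Eq. (3.3):
$$\int_{s_{k_1}}^\infty h_m(qs)\,ds\le4\sum_k\omega(r_k)+2\int_0^\infty\omega\big(e^{-s/(m+2)}\big)\,ds.$$
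The right side is finite by Eq. (2.1). This contradicts $\sum_kh_m(k)=\infty$. **Q.E.D.**

For necessity, one problem for each $m$ is enough. In all of them the control is scalar, $g=u^2$, and the state is $x=(y,z)$ with $y_{k+1}=u_k$. For $m=1$, we take
$$z_{k+1}=e^{u_k}z_k.\tag{3.5}$$
For $m\ge2$, we take $z_k=(\zeta_k,\ldots,\zeta_{k+m-1})$ and
$$\Delta^m\zeta_k=u_k\zeta_{k+1},\tag{3.6}$$
where $\Delta$ is the forward difference.

Equation (3.6) has the form $z_{k+1}=(F+u_kF_1)z_k$. Here $F$ is the companion matrix of $(\lambda-1)^m$, and $\det(F+uF_1)=1$ for all $u$. In both cases the Jacobian of $f$ has full rank, Assumption 2.1 holds, and the index is $m$.

**Proposition 3.2 (The Extremal Problems):** In the problems (3.5) and (3.6):

(a) $J^e(y,z)=\infty$ whenever $z\ne0$.

(b) $\hat J_p\equiv0$ if $m=1$ and $\sum_k\omega(1/k)<\infty$, or if $m\ge2$ and $\sum_kh_m(k)<\infty$.

**Proof:** (a) Suppose that a trajectory with $z_0\ne0$ converges exponentially. Then $u_k=y_{k+1}$ decays exponentially. For $m=1$ this implies that $z_k$ has a nonzero limit, a contradiction.

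For $m\ge2$, the vectors $w_k=F^{-k}z_k$ are nonzero and satisfy
$$w_{k+1}=\big(I+u_kF^{-k-1}F_1F^k\big)w_k.$$
Since $F^{\pm k}$ grows polynomially, the norms of $u_kF^{-k-1}F_1F^k$ are summable. Thus $\|w_k\|$ is bounded away from 0. But exponential decay of $z_k$ gives $w_k\to0$, a contradiction.

(b) For $m=1$, take $u_k=-1/(k+T)$. Then $\|x_k\|=O(1/k)$, so the trajectory is $p$-stable by monotonicity of $\omega$. Its cost tends to 0 as $T\to\infty$.

Let $m\ge2$. The case $z_0=0$ is trivial, so let $z_0\ne0$. If $\omega(r)/r$ is nondecreasing, it is enough to treat $\omega(r)=r$. We may therefore assume that $\omega(r)/r$ is nonincreasing.

*Coming to rest.* With zero controls, $\zeta_k=P(k)$ for a nonzero polynomial $P$ of degree $\nu<m$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For a large integer $T$, prescribe
$$\zeta_k=\big(1-\chi(k/T)\big)P(k)+\chi(k/T)P(T).$$
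Then $\Delta^m\zeta_k=0$ unless $T-m\le k\le2T$. In that range, $|\zeta_{k+1}|\ge cT^\nu$ and $\Delta^m\zeta_k=O(T^{\nu-m})$. We thus reach a rest state $z=(a,\ldots,a)$, $a\ne0$, at cost $O(T^{1-2m})$.

*One maneuver.* Given $L\ge1$ and $\epsilon\in(0,1]$, put $l=\lceil L\rceil$ and $\lambda=1/(1+\epsilon L^{m-1})$. Let $H(k)$ be the probability that a sum of $m-1$ independent uniform variables on $\{1,\ldots,l\}$ is less than $k$. Then $H(k)=0$ for $k\le m-1$, $H(k)=1$ for $k>(m-1)l$, and
$$\sum_{k\ge0}H(k)t^k=\frac{t^m(1-t^l)^{m-1}}{l^{m-1}(1-t)^m},\qquad\sum_{k\ge0}\Delta^mH(k)\,t^k=\frac{(1-t^l)^{m-1}}{l^{m-1}}.$$
The sequence $\zeta_k=a\big(1-(1-\lambda)H(k)\big)$ moves monotonically from rest at $a$ to rest at $\lambda a$, in $(m-1)l+1$ steps. It uses $m$ nonzero controls, each of size at most
$$2^{m-1}l^{1-m}\,\frac{1-\lambda}{\lambda}\le2^{m-1}\epsilon.$$

*The schedule.* Fix $s_0\ge1$. Given $s_i$, choose $L_i\ge1$ and $\epsilon_i\in[L_i^{1-m},1]$ such that
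$$L_i\,\omega(e^{-s_i})+\frac{\omega(\epsilon_i)}{\ell_i}\le2h_m(s_i),\qquad\ell_i=\log\big(1+\epsilon_iL_i^{m-1}\big),$$
and set $s_{i+1}=s_i+\ell_i$. This is possible because, by Eq. (3.2), the restriction $\epsilon\ge L^{1-m}$ raises the infimum by a factor of at most $1/\log2<2$.

We have $\ell_i\ge\log2$ and $L_i\le2h_m(0)e^{s_i}/\omega(1)$. Hence $s_i\to\infty$ and $s_{i+1}\le bs_i$, with $b$ independent of $s_0$. By Eq. (3.3),
$$\sum_i\big(L_i\,\omega(e^{-s_i})+\omega(\epsilon_i)\big)\le3\sum_i\ell_ih_m(s_i)\le3\int_{s_0}^\infty h_m(s/b)\,ds<\infty.\tag{3.7}$$

Now perform the maneuvers $(L_i,\epsilon_i)$ in succession. During the $i$th, $|\zeta_k|\le|a|e^{s_0}e^{-s_i}$. By subadditivity of $\omega$, the sum of $p(x_k)$ over the maneuvers is at most $\omega(|y|)$, where $y$ is the initially stored control, plus a constant times the left side of Eq. (3.7). The cost of the maneuvers is at most
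$$m4^{m-1}\sum_i\epsilon_i^2\le\frac{m4^{m-1}}{\omega(1)}\sum_i\omega(\epsilon_i).$$
The trajectory is thus $p$-stable, and its total cost tends to 0 as $T,s_0\to\infty$. **Q.E.D.**

We can now state the main result.

**Proposition 3.3 (Characterization of Exactness):** Let $p(x)=\omega(\|x\|)$ satisfy Assumption 2.2, and let $m\ge0$. Then $p$ is exact for every problem that satisfies Assumption 2.1 and has index at most $m$ if and only if $\sum_k\omega(e^{-k})<\infty$ and one of the following holds:

(a) $m=0$.

(b) $m=1$ and $\sum_k\omega(1/k)=\infty$.

(c) $m\ge2$ and $\sum_kh_m(k)=\infty$.

Under these conditions, every such problem satisfies
$$\operatorname{cl}J^e\le\hat J_p\le J^e.\tag{3.8}$$
Moreover, $\hat J_p(x)=J^e(x)$ if $J^e$ is lower semicontinuous at $x$, or if for some $k\ge1$ the map from the first $k$ controls to the state reached from $x$ is open.

**Proof:** Assume the conditions. Observation (a) of Section 2 gives $\hat J_p\le J^e$. A $p$-stable trajectory satisfies $x_k\to0$ and
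$$\sum_k\omega(r_k)\le2\sum_kp(x_k)<\infty.$$
Proposition 2.1 applies to it, directly if $m=0$ and by Prop. 3.1 otherwise. Taking the infimum over these trajectories gives Eq. (3.8) and the last assertion. Taking envelopes in Eq. (3.8) gives exactness.

Conversely, the condition $\sum_k\omega(e^{-k})<\infty$ is necessary by observation (a). If $m\ge1$ and the series in (b) or (c) converges, Prop. 3.2 gives a problem of index $m$ with $\hat J_p\equiv0$ and $J^e=\infty$ on the open set $\{z\ne0\}$. So $p$ is not exact for that problem. **Q.E.D.**

## 4. Special Classes of Forcing Functions

### 4.1. Powers of the Norm

Write $\hat J_\rho$ for $\hat J_p$ with $p(x)=\|x\|^\rho$. By Prop. 3.3, every power is exact for all problems of index 0. A power is exact for all problems of index at most 1 if and only if $\rho\le1$. No power is exact for the problem of Example 1.1.

The function $\rho\mapsto\hat J_\rho(x)$ is nonincreasing, and it records the price of faster convergence. For index at most 1 we can describe its possible shapes on open sets of states, up to the values at jumps. In particular, a continuum of distinct finite values can occur.

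**Proposition 4.1:** Let $\varphi:(0,\infty)\to[0,\infty)$ be left-continuous. The following are equivalent:

(a) For some problem of index at most 1 and some nonempty open set $O$, we have $\hat J_\rho(x)=\varphi(\rho)$ for all $\rho>0$ and $x\in O$.

(b) $\varphi$ is nonincreasing and is constant on $(0,1]$.

In (a), $f$ and $g$ may be taken to be $C^\infty$.

**Proof:** If (a) holds, then $\varphi$ is nonincreasing. For $\rho\le1$, Prop. 3.3 gives $\varphi(\rho)=\operatorname{cl}J^e$ on $O$, so (b) follows.

Assume (b). For $z=(\tau,w,\zeta)\in\mathbb R^3$, multiply the vector field $(-\tau^2,-\tau w,-w\zeta)$ by a smooth compactly supported function equal to 1 on $[-2,2]^3$. Its time-one map $\Phi$ is a diffeomorphism with $D\Phi(0)=I$. For $z\in(0,2)^3$,
$$\Phi^k(z)=\left(\frac{\tau}{1+\tau k},\ \frac{w}{1+\tau k},\ \frac{\zeta}{(1+\tau k)^{w/\tau}}\right).$$
This orbit belongs to $\ell^\rho$ if and only if $\rho>\max\{1,\tau/w\}$.

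Enumerate the rationals greater than 1 as $q_1,q_2,\ldots$. Let $b_j(v,z)$, $v\in\mathbb R$, be a smooth function with values in $[0,1]$ and compact support in
$$\big\{|v-j|<1/2,\ z\in(0,2)^3,\ \tau/w>q_j\big\}.$$
Choose it to equal 1 at some point with $\tau/w<q_j+1/j$. The supports are disjoint and locally finite, so
$$c(v,z)=\varphi(1)-\sum_j\big(\varphi(1)-\varphi(q_j)\big)b_j(v,z)$$
is smooth and nonnegative.

Let $\chi\ge0$ be smooth, supported in $(1,4)$, and equal to 1 on $[2,3]$. With state $x=(\sigma,y,z)\in\mathbb R\times\mathbb R^4\times\mathbb R^3$ and control $u=(v,\bar u)\in\mathbb R\times\mathbb R^3$, define
$$f(x,u)=\big(\sigma/4,\ u,\ \Phi(z)+\chi(\sigma)\bar u\big),\qquad g(x,u)=\chi(\sigma)\,c\big(v,\Phi(z)+\bar u\big).$$
This problem satisfies Assumption 2.1 and has index 1.

On $O=\{2<\sigma<3\}$, the first control selects an arbitrary pair $(v,z_1)$ at cost $c(v,z_1)$. Later controls are free and do not affect $z$. Thus $\hat J_\rho$ on $O$ is the infimum of $c(v,z_1)$ over the pairs for which the orbit of $z_1$ is in $\ell^\rho$.

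If $b_j(v,z_1)>0$ for such a pair, then $\rho>q_j$, so $c(v,z_1)\ge\varphi(q_j)\ge\varphi(\rho)$. Otherwise $c(v,z_1)=\varphi(1)\ge\varphi(\rho)$. Hence $\hat J_\rho\ge\varphi(\rho)$ on $O$.

For $\rho\le1$, the choice $z_1=0$ gives equality. For $1<\rho'<\rho$, there is $j$ with $\rho'<q_j<q_j+1/j<\rho$, so $\hat J_\rho\le\varphi(q_j)\le\varphi(\rho')$. Letting $\rho'\uparrow\rho$ completes the proof. **Q.E.D.**

### 4.2. Logarithmic and Half-Exponential Forcing Functions

In this subsection $\omega(r)/r$ is nonincreasing, and we write
$$G(s)=\frac1{\omega(e^{-s})}.$$
The function $G$ is continuous and nondecreasing. For $m\ge2$, Eq. (3.2) and monotonicity of $\omega$ give $\psi(L)\ge\omega(L^{1-m})/\big(m(1+\log L)\big)$. Separating the cases $L\ge e^v$ and $L<e^v$ in the definition of $h_m$, we obtain
$$h_m(t)\ge\min\left\{1,\ \frac1{m(1+v)\,G\big((m-1)v\big)}\right\}\qquad\text{if }v\ge0\text{ and }G(t)\le e^v.\tag{4.1}$$

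This yields a forcing function that can be chosen without knowing the index.

**Proposition 4.2 (A Universal Forcing Function):** The function
$$p(x)=\frac1{\log^2\big(e^2+1/\|x\|\big)},\qquad p(0)=0,$$
is exact for every problem that satisfies Assumption 2.1.

**Proof:** Differentiation shows that $\omega(r)/r$ is nonincreasing. Since $G(s)\sim s^2$, Eq. (2.1) holds. For each $m\ge2$, Eq. (4.1) with $v=3\log k$ gives $h_m(k)\ge c/\log^3k$ for large $k$. The result follows from Prop. 3.3(c). **Q.E.D.**

By [Ber18a, Prop. 3.1(b)], the optimal cost for the cost per stage $g+\delta p$ tends to $\hat J_p$ pointwise as $\delta\downarrow0$. With this $p$, the perturbation method therefore computes $J^e(x)$ at every state where $J^e$ is lower semicontinuous.

We finally locate the boundary between this forcing function and the powers.

**Proposition 4.3 (The Half-Exponential Threshold):** Assume that $\omega(r)/r$ is nonincreasing, that $\log G(s)=o(s)$, and that for each $b>1$ we have $G(bs)\ge sG(s)$ for all large $s$. Let $m\ge2$ and
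$$\kappa=\liminf_{s\to\infty}\frac{\log G\big(G(s)\big)}s.$$

(a) If $\kappa<1/(m-1)$, then $p$ is exact for every problem of index at most $m$.

(b) If $\kappa>1/(m-1)$, then $p$ is not exact for the problem (3.6).

**Proof:** Applying the growth assumption twice, with $\sqrt b$ in place of $b$, gives $G(bs)\ge s^2G(s)$ for large $s$. In particular, Eq. (2.1) holds.

(a) Choose $\kappa<\kappa'<1/(m-1)$. There are arbitrarily large $s$ with $G(G(s))\le e^{\kappa's}$. For these, apply Eq. (4.1) with $t=G(s)$ and $v=\kappa's$. Since $(m-1)\kappa'<1$, we have for large $s$
$$m(1+\kappa's)\,G\big((m-1)\kappa's\big)\le G(s).$$
Hence $h_m(t)\ge1/t$ for arbitrarily large $t$. A nonincreasing function with this property is not integrable, so Prop. 3.3(c) applies.

(b) Choose $\kappa'<\kappa$ and $\eta\in(0,1)$ such that $b=(1-\eta)(m-1)\kappa'>1$. For large $k$, take $s$ with $G(s)=k$. Then $G(k)\ge e^{\kappa's}$ and $s\ge\log k$. Using $L=e^{(1-\eta)\kappa's}$, Eq. (3.1), and $\log G(s)=o(s)$, we obtain
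$$h_m(k)\le e^{-\eta\kappa's}+\frac2{G(bs)}\le\frac3{G(bs)}\le\frac3{k\log^2k}.$$
Thus $\sum_kh_m(k)<\infty$, and Prop. 3.2 applies. **Q.E.D.**

**Example 4.1 (Functions on Either Side of the Threshold).** We specify $G$ for large $s$, and extend $\omega$ as a constant away from the origin.

For $G(s)=\exp(s^\theta)$ with $0<\theta<1$, we have $\kappa=\infty$. So $\omega(r)=\exp\big(-\log^\theta(1/r)\big)$ fails already at index 2, although near 0 it exceeds every power of $r$. For $G(s)=\exp(\log^qs)$ with $q>2$, we have $\kappa=0$, and $p$ is exact at every index.

Every intermediate value of $\kappa$ occurs. Let $E(s)=e^{\kappa s}$ with $0<\kappa<\infty$. On a half-line where $E(s)>s$ and $E'\ge2$, take a $C^1$ function $G$ with
$$G'>0,\qquad G(s)>s,\qquad G\circ G=E.$$
Such functions are obtained by the classical extension from a fundamental interval [Kuc68]. For $\kappa=1$, Kneser [Kne50] constructed an analytic one.

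To check the hypotheses of Prop. 4.3, write $s=E(w)$. The identity $G\circ E=E\circ G$ gives
$$G(s)-s\ge2\big(G(w)-w\big),\qquad\frac{G(s)}s=e^{\kappa(G(w)-w)},\qquad G'(s)=G'(w)\frac{G(s)}s.$$
The first two relations show that $G(s)/s\to\infty$, and then that $G(s)\ge s^4$ for large $s$. The third shows that $G'$ is bounded away from 0, and then that $G'(s)\ge s^2$ for large $s$. Consequently, for large $s$,
$$s(\log G)'(s)=G'(w)\ge\frac{\log^2s}{\kappa^2},\qquad(\log G)'(s)=(\log G)'(w)\,\frac{G(w)}{G(G(w))}.$$
The first of these implies $G(bs)\ge sG(s)$ for each $b>1$ and large $s$. The second implies $(\log G)'(s)\to0$, so $\log G(s)=o(s)$ and $\omega(r)/r$ is nonincreasing near 0.

Taking $1/m<\kappa<1/(m-1)$, we obtain for each $m\ge2$ a forcing function that is exact for all problems of index at most $m$, but not for all problems of index $m+1$.

## 5. Concluding Remarks

Under Assumptions 2.1 and 2.2, we have determined which radial forcing functions yield the optimal cost over exponentially convergent trajectories, up to lower semicontinuous envelopes, in all problems of index at most $m$. The criterion is different for each $m$. When a nontrivial Jordan block is present, rare impulses can evade every power of the norm, while a logarithmic forcing function remains exact.

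The characterization concerns whole classes of problems, and an individual problem may admit more exact forcing functions than its index guarantees. It also concerns trajectories from a given state, and does not assert uniform exponential stability of a feedback law.

Two questions remain open. The first is whether, for analytic systems that are invertible in the state, the conditions of Prop. 3.3 give $\hat J_p=J^e$ at almost every state. The second is which functions $\rho\mapsto\hat J_\rho(x)$ can occur on open sets of states when the index is at least 2 and $\rho\le1$.
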